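# Generic Nonsingularity of the Second-Order Stein Matrix and Optimal Feature Selection in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order Stein methods select features in the model $\mathbb E(y|x)=f(W_1x)$ from the eigenvectors of one moment matrix. Their guarantees assume that the expected Hessian of the link $f$ is nonsingular. Du, Li, Gu and Feng verified this for two-layer ReLU networks and asked for conditions at greater depth. We give an explicit condition for every depth, under which the Stein matrix spans the whole index space for almost every first layer. This follows from a quantitative theorem on all Hölder smooth links. After an arbitrarily small random perturbation of the first layer, the expected Hessian detects, simultaneously, every direction that linearity or oddness does not hide. The lower bound is polynomial in the size of the perturbation. The statement fails for general smooth links, and its proof uses the geometry of functions with vanishing Hessian determinant. As a consequence, a gradient-descent-free algorithm recovers the $s$ relevant features among $p$ from $O(s\log p)$ samples. The constant does not depend on $s$, and the order is optimal.

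## 1 Introduction

Nonlinear feature selection asks which coordinates of $x\in\mathbb R^p$ enter an unknown regression function. We study it in the model
$$\mathbb E(y|x)=f(W_1x),\qquad W_1\in\mathbb R^{k\times p},\tag{1}$$
where the nonzero columns of $W_1$ form a set $\mathcal S_0$ of size $s\ge k$. A deep network has this form, with $W_1$ its first layer and $f$ the remaining layers. A general function of $x_{\mathcal S_0}$ is the case $k=s$.

If $T$ is the second-order score of the design, Stein's formula gives
$$\mathbb E[yT(x)]=W_1^\top\,\mathbb E[\nabla^2f(W_1x)]\,W_1.\tag{2}$$
One eigendecomposition therefore finds the row space of $W_1$, provided the middle factor is nonsingular. This proviso has accompanied the method since the principal Hessian directions of Li (1992). It is assumed in sparse multiple index models (Yang et al., 2017) and in the theory of representation learning (Damian et al., 2022).

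Du et al. (2025) used (2) for feature selection in deep networks and Hölder smooth functions, aiming at a sample size of order $s\log p$. Nonsingularity is their Assumption 1. They verified it for two-layer networks and left the case of three or more layers open.

One might expect analyticity to settle the question for generic weights. It does not, because the determinant can vanish identically. Consider
$$f(z)=z_1\sin z_3+z_2\sin 2z_3.\tag{3}$$
This function is smooth, grows at most linearly, and has no direction of constant derivative. Its Hessian has a $2\times2$ block of zeros, so its expected Hessian is singular for all weights and biases. The kernel moves as the parameters move.

We prove that a global Hölder condition rules out such moving kernels, and obtain three results. First, we answer the question of Du et al. for ReLU networks of every depth (Theorem 1). Second, we bound the expected Hessian from below for every Hölder link with a slightly perturbed first layer (Theorem 2). Third, for a fixed first-layer dimension, we attain exact selection at the optimal order $s\log p$ in polynomial time (Theorem 3).

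Section 2 describes the setting and earlier work. Section 3 states the nonsingularity results, Section 4 treats high-dimensional selection, and Section 5 discusses limitations. The proofs are in the supplementary material.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_k(\cdot)$ is the $k$-th largest singular value, and $W_{\cdot j}$ is the $j$-th column of $W$. Throughout, $Z\sim\mathcal N(0,I_k)$. The even and odd parts of $f$ are $f_e$ and $f_o$. We write
$$\mathrm{Inv}(f)=\{v: f(z+tv)=f(z)\text{ for all }z,t\}.$$
The letter $C$ denotes absolute constants, which may change from line to line.

## 2 Stein's formula with a perturbed first layer

### 2.1 Problem setup

Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The scores are $S(x)=\Sigma^{-1}x$ and $T(x)=S(x)S(x)^\top-\Sigma^{-1}$. Expected Hessians of nonsmooth links are defined by Gaussian integration by parts.

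By absorbing an invertible factor into the link, we replace $W_1$ by a matrix $W$ with $W\Sigma W^\top=I_k$. After rescaling $y$, the Hölder condition reads
$$|f(z)-f(z')|\le\|z-z'\|^\beta\quad\text{for all }z,z'\in\mathbb R^k,\qquad 0<\beta\le1.\tag{4}$$
Once $f$ and $W$ are fixed, the first layer is perturbed and the data follow
$$\mathbb E(y|x)=u(Wx),\qquad u(z)=f(Bz+b).\tag{5}$$
For $0<\tau\le1/(40k)$ we consider two schemes.

- **(W) Weights.** $b=0$ and $B=I_k+\Xi$, where $\Xi$ has independent entries uniform on $[-\tau,\tau]$.
- **(B) Biases.** $B=I_k$, and $b$ has independent entries uniform on $[-\tau,\tau]$.

The perturbation is drawn once and is not revealed. Neither scheme changes $\mathcal S_0$. Scheme (W) keeps a bias-free network bias-free, so it stays within the class studied by Du et al.

Put $m=\mathbb E[u(Z)Z]$ and $H=\mathbb E[u(Z)(ZZ^\top-I_k)]$. Conditioning on $Wx$ gives
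$$a:=\mathbb E[yS(x)]=W^\top m,\qquad A:=\mathbb E[yT(x)]=W^\top HW.\tag{6}$$

### 2.2 Directions that the Stein matrix cannot detect

For a unit vector $w$, define the nonlinearity of $u$ along $w$ by
$$N_w(u)=\min_{c,\phi}\ \mathbb E\big[u(Z)-c\,w^\top Z-\phi(Z-ww^\top Z)\big]^2.$$
This is the squared distance from $u$ to the partially linear models in which $w^\top z$ enters linearly.

The matrix $H$ ignores linear terms and the odd part of $u$. Perturbing the weights preserves oddness, whereas perturbing the biases does not. We therefore set
$$u^\circ=u_e\ \text{ under (W)},\qquad u^\circ=u\ \text{ under (B)},$$
and define $f^\circ$ in the same way. The Hermite expansion in Section A.1 shows that
$$\|Hw\|^2\le2N_w(u^\circ).\tag{7}$$
Our main theorem is a converse to (7).

### 2.3 Comparisons with earlier work

The closest result is that of Cornacchia et al. (2025). They show that a random shift keeps the first Hermite coefficient of a single-index link away from zero. They note that their estimate extends to any *fixed* direction of a multi-index link, and they leave the Gaussian multi-index problem open. Case (B) of our Lemma 4 is a version of their estimate. Nonsingularity concerns all directions at once, including those that depend on the perturbation. Example (3) shows that it does not follow from statements about fixed directions.

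Other methods avoid the assumption by transforming $y$ and finding the index space in several rounds (Chen et al., 2020; Damian et al., 2025; Diakonikolas et al., 2025). They exploit the conditional law of $y$, and do not determine the rank of (2). We use only the conditional mean, so heteroscedastic and binary responses are allowed.

Our proof borrows two ideas. The first is that the kernel of a degenerate Hessian integrates to straight lines. This underlies the cylinder theorem of Hartman and Nirenberg (1959) and its complex analogue (Abe, 1972). The lines need not be parallel. Hesse's claim that they are, for homogeneous polynomials, was refuted by Gordan and Noether (1876), and (3) adapts an example of Sacksteder (1960). The second idea is that, at a random point, the derivatives of a polynomial are rarely much larger than its value (Kane, 2011).

## 3 Nonsingularity of the expected Hessian

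### 3.1 Nonsingularity in DNNs

Let $\sigma$ be the ReLU activation and consider the link
$$f(z)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_2\,\sigma(z))\big),\tag{8}$$
of arbitrary depth and widths. A *path product* of the first-layer neuron $i$ is the product of the weights along a path from that neuron to the output.

**Assumption 1.** For each $i$, no nontrivial combination of the nonzero path products of neuron $i$, with coefficients in $\{0,1,2\}$, equals zero.

Distinct paths give distinct monomials in the weights. Hence Assumption 1 holds for almost every $(W_2,\dots,W_L)$. It always holds when $L=2$.

**Theorem 1.** *Let $f$ be as in (8) and suppose that Assumption 1 holds. Then, for Lebesgue-almost every $W_1$ supported on $\mathcal S_0$,*
$$\ker\mathbb E[\nabla^2f(W_1x)]=\mathrm{Inv}(f).$$
*Thus the expected Hessian is nonsingular for almost every $W_1$ if and only if $\mathrm{Inv}(f)=\{0\}$. A sufficient condition is that $f(e_i)\ne0$ for every standard basis vector $e_i$.*

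The inclusion $\mathrm{Inv}(f)\subseteq\ker\mathbb E[\nabla^2f(W_1x)]$ always holds, so the kernel is as small as it can be. For almost every network, the column space of $\mathbb E[yT(x)]$ is therefore exactly the smallest index space of the network. When $L=2$, the sufficient condition says that no output weight is zero, as in Proposition 1 of Du et al.

From depth three on, "almost every" cannot be replaced by "every". Take $f(z)=\sigma(\sigma(z_1)-\sigma(z_2))+\sigma(z_1)$, which satisfies Assumption 1 and has $\mathrm{Inv}(f)=\{0\}$. Then
$$4f_e(z)=|z_1-z_2|+3|z_1|-|z_2|.$$
Let $s_1,s_2,s_{12}$ be the standard deviations of $z_1,z_2,z_1-z_2$ for $z=W_1x$. The expected Hessian of $|c^\top z|$ is $\sqrt{2/\pi}\,cc^\top/\mathrm{sd}(c^\top z)$. The determinant for $f$ is consequently a positive multiple of $3s_2-3s_{12}-s_1$. It vanishes at $(s_1,s_2,s_{12})=(3,3,2)$.

### 3.2 Nonsingularity for Hölder smooth links

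**Theorem 2.** *Let $f$ satisfy (4), let $\kappa,\nu\in(0,1)$, and put $\Gamma=(2k/\kappa)^{C/\beta}$. Under either scheme, with probability at least $1-\nu$, every unit vector $w$ satisfies*
$$N_w(u^\circ)\ge\kappa\quad\Longrightarrow\quad\|Hw\|\ge(\tau\nu)^{\Gamma}.$$

Nothing is assumed about $f$ beyond (4). The bound involves neither $s$ nor $p$, nor the depth, upper-layer widths or activations of a network computing $f$.

**Corollary 1.** *Let $f$ be Hölder smooth on $\mathbb R^k$.*

1. *For almost every $B\in\mathbb R^{k\times k}$, we have $\ker\mathbb E[\nabla^2f(BZ)]=\mathrm{Inv}(f_e)$.*
2. *For almost every $b\in\mathbb R^k$, the kernel of $\mathbb E[\nabla^2f(Z+b)]$ consists of those $v$ for which $\partial_vf$ is constant.*

By (3), both parts fail if the Hölder condition is weakened to linear growth. Exponential dependence on $1/\kappa$ is also unavoidable. For $f(z)=\omega^{-1}\cos\omega z$ and large $\omega$, the nonlinearity is of order $\omega^{-2}$, while $|H|\le2\omega e^{-\omega^2/4}$ under both schemes.

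We outline the argument under (B). The function $F(b)=\mathbb Ef(b+Z)$ is entire, and its derivatives are bounded on $\mathbb R^k$. If its Hessian is everywhere singular, then $\nabla F$ is constant along a family of lines. Differentiating this relation shows that every derivative of $F$ is a rational function along one such line. A rational function that is entire and bounded on the real axis is constant. Hence $\partial_v\nabla F\equiv0$, where $v$ is the direction of that line. The proof makes each step stable under small errors. Under (W), the lines lie in the space of covariance matrices.

## 4 A screening-and-selection method with optimal sample size

Du et al. screen on the diagonal of $A$, assuming a second-order signal of constant size for each relevant feature. Under the normalization (4)–(5), with $k$ fixed and $\Sigma$ well conditioned, $\sum_j|A_{jj}|$ stays bounded as $s$ grows. A typical relevant entry is then $O(1/s)$, and resolving it takes order $s^2$ samples.

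The entries of $a$ can instead be of order $s^{-1/2}$. We screen on $a$, which finds most of the signal but may miss individual features. The second-order matrix then recovers the missed ones. We assume that $\Sigma$ is known.

**Algorithm 1.** *Input:* $n$ independent observations, the dimension $k$, thresholds $t_1,t_2$, and a clipping level $y_*$. Split the data into three equal parts, one for each step.

1. Estimate each $a_j$ by median of means. Set $\mathcal I=\{j:|\hat a_j|>t_1\}$.
2. Clip $y$ to $[-y_*,y_*]$, obtaining $\bar y$. Average the matrices $\bar y\,[S(x)_{\mathcal I},\,T(x)_{\mathcal I\mathcal I}]$. Let $\hat U\in\mathbb R^{p\times k}$ hold the $k$ leading left singular vectors of the average, padded with zeros.
3. Estimate each entry of $[a,\,A\hat U]$ by median of means. Return the set $\hat{\mathcal S}_0$ of rows whose estimated norm exceeds $t_2$.

The running time is polynomial. It is $O(npk+ns^2)$ on the event of success when $\Sigma=I_p$.

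**Assumption 2.** For some $K\ge1$, we have $K^{-1}I\preceq\Sigma\preceq KI$, $|f(0)|\le K$, and $\|W_{\cdot j}\|^2\ge1/(Ks)$ for all $j\in\mathcal S_0$. Given the perturbation, $\mathbb E[y-\mathbb E(y|x)]^4\le K^4$.

**Assumption 3.** For some $\kappa\in(0,1)$ and every unit vector $w$,
$$N_w(f^\circ)+\big(\mathbb E[f(Z)\,w^\top Z]\big)^2\ge4\kappa.$$
Under (W), also $\mathbb Ef_o(Z)^2\ge4\kappa$.

Under (B), the left side equals $\mathbb E\,\mathrm{Var}(f(Z)\mid Z-ww^\top Z)$. Assumption 3 then only says that $k$ is the true index dimension.

**Theorem 3.** *Suppose that (4), (5) and Assumptions 2–3 hold, and that $\tau\le\kappa^{1/(2\beta)}/(40k)$. Let $\nu\in(0,1)$, $p\ge2$ and $\Gamma=(2k/\kappa)^{C/\beta}$. There are tuning parameters, depending only on $(s,k,\kappa,\beta,K,\tau,\nu)$, for which*
$$n\ge\Big(\frac K{\tau\nu}\Big)^{\Gamma}s\log p\quad\Longrightarrow\quad\mathbb P(\hat{\mathcal S}_0=\mathcal S_0)\ge1-\nu.$$
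*The probability is over the perturbation and the sample, under either scheme.*

**Corollary 2.** *Let $f$ be a ReLU link (8) with Assumption 1 and $\mathrm{Inv}(f)=\{0\}$, and let $\Omega=W_1\Sigma W_1^\top\succ0$. Under (W), its normalized link satisfies Assumption 3, with $\kappa$ depending only on $f$ and $\Omega$. Under Assumption 2, Algorithm 1 therefore needs $O(s\log p)$ samples, with a constant free of $s$ and $p$.*

The order cannot be improved when $s\le p/2$.

**Proposition 1.** *Let $\Sigma=I_p$ and $\beta=1$, with independent $\mathcal N(0,1)$ noise. Suppose that a procedure recovers $\mathcal S_0$ with probability at least $1/2$ for every column permutation of $W$. Then, even if $u$ is known,*
$$n\ge\frac s{4k}\log\frac{p-s+1}4.$$

Without a perturbation, Theorem 3 would conflict with known computational barriers. For $s=o(\sqrt p)$, Chen et al. (2026) prove a statistical query lower bound of $\tilde\Omega(s^{k^\star})$ samples, where $k^\star$ is the generative exponent. This exponent is $2$ for $|z|$ and $4$ for the Lipschitz link $z^2e^{-z^2}$. The link $|z|$ also explains the condition on $f_o$, since scheme (W) merely rescales it.

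## 5 Discussion

For almost every deep ReLU network with $k\le s$, the nonsingularity assumption of second-order Stein methods holds once redundant directions are removed. For Hölder links, the only generic obstructions are linearity and, when the biases are held fixed, oddness.

The results have three limitations. They hold outside an exceptional set of first layers, which can be nonempty. The constants are exponential in a polynomial of $k/\kappa$, so Theorem 3 is of most interest when $k\ll s$. Finally, Algorithm 1 requires a Gaussian design with a known score. We do not know whether Theorem 2 holds with a bound independent of $k$.

---

# Supplementary Material

## A Proof of Theorem 2

### A.1 Preliminaries

Adding a constant to $f$ changes none of $m$, $H$ and $N_w$, so in this section we take $f(0)=0$. Since $\|B\|^2\le2$, we have $|u(z)-u(z')|^2\le(2\|z-z'\|^2)^\beta$.

Let $U(z)=\mathbb Eu(z+Z)$. This function is entire, and
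$$|U(z)|\le e^{\|\mathrm{Im}\,z\|^2/2}\,\mathbb E|u(\mathrm{Re}\,z+Z)|\le Ck\,e^{\|z\|^2}.\tag{9}$$
The normalized Hermite coefficients of $u(z+\cdot)$ are $\partial^\gamma U(z)/\sqrt{\gamma!}$. We write $\hat u_\gamma$ for their values at $z=0$. For real $z$, Parseval's identity gives
$$\sum_{|\gamma|\ge1}\frac{(\partial^\gamma U(z))^2}{\gamma!}=\mathrm{Var}\,u(z+Z)\le2k.\tag{10}$$

Set $D=\lceil5k(2/\kappa)^{1/\beta}\rceil$. Let $Z'$ be a standard Gaussian vector with correlation $\varrho=1-1/D$ to $Z$. Then
$$\sum_{|\gamma|>D}\hat u_\gamma^2\le2\sum_\gamma(1-\varrho^{|\gamma|})\hat u_\gamma^2=\mathbb E[u(Z)-u(Z')]^2\le(4k/D)^\beta<\kappa/2.\tag{11}$$

In coordinates where $w=e_1$, we have $N_w(u)=\sum_{\gamma_1\ge1,\,|\gamma|\ge2}\hat u_\gamma^2$. Keeping only the terms with $|\gamma|=2$ proves (7). Using (11) gives
$$N_w(u)<\sum_{1\le|\gamma|\le D}\frac{(\partial^\gamma\partial_wU(0))^2}{\gamma!}+\frac\kappa2.\tag{12}$$
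The sum in (12) is rotation invariant, so (12) holds in any orthonormal coordinates.

Next let $\varphi_\Omega$ be the $\mathcal N(0,\Omega)$ density, and put
$$F(b,\Omega)=\int f(z)\,\varphi_\Omega(z-b)\,dz.$$
Thus $U(z)=F(b+Bz,BB^\top)$. For complex $b$ with $\|b\|\le2$ and complex symmetric $\Omega$ with $\|\Omega-I\|\le1/3$, we have $|\varphi_\Omega(z-b)|\le C^ke^{-\|z\|^2/8}$. So $F$ is holomorphic and bounded by $C^k$ there.

Derivatives written $\nabla F$ or $\partial^\gamma F$ are taken in $b$. The heat equation reads
$$\frac d{dt}F(b,\Omega+tE)\Big|_{t=0}=\tfrac12\mathrm{tr}(E\,\nabla^2F).\tag{13}$$

### A.2 Two lemmas

The first lemma says that, near a random point, holomorphic functions vary little relative to their own size.

**Lemma 1.** *Let $\Delta_1,\dots,\Delta_J$ be holomorphic and bounded by $K_0$ on $\{\theta\in\mathbb C^q:\|\theta\|_\infty<4r_0\}$, where $r_0\le1/2$. Let $\theta_0\in[-r_0,r_0]^q$ be random, with density at most $K_0$. For an integer $d\ge1$ put*
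$$M=2K_0Jq\,d^2(d+1)^q/\nu,\qquad\rho=\min\{r_0,\,1/(5qM)\}.$$
*With probability at least $1-\nu$, for all $j$ and all complex $\theta$ with $\|\theta-\theta_0\|_\infty\le\rho$,*
$$|\Delta_j(\theta)-\Delta_j(\theta_0)|\le\tfrac14|\Delta_j(\theta_0)|+3K_02^{-d}.$$

*Proof.* Let $P_j$ be the Taylor polynomial of $\Delta_j$ at $0$ of total degree $d$. Cauchy's estimate along complex lines gives $|\Delta_j-P_j|\le K_02^{-d}$ for $\|\theta\|_\infty\le2r_0$.

A univariate polynomial $P$ of degree at most $d$ satisfies $|P'|\le M|P|$ except within distance $d/M$ of its roots. The exceptional real set has length at most $2d^2/M$. By Fubini's theorem, each event
$$|\partial_i\partial^\gamma P_j(\theta_0)|>M|\partial^\gamma P_j(\theta_0)|$$
has probability at most $2K_0d^2/M$. There are at most $Jq(d+1)^q$ such events.

If none occurs, then $|\partial^\gamma P_j(\theta_0)|\le M^{|\gamma|}|P_j(\theta_0)|$ for all $\gamma$. Taylor's formula gives
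$$|P_j(\theta)-P_j(\theta_0)|\le(e^{1/5}-1)|P_j(\theta_0)|\le\tfrac14|P_j(\theta_0)|.$$
Adding the approximation errors finishes the proof. ∎

The second lemma is a Bernstein inequality for functions that are nearly rational on a small disc. Its conclusion does not involve $K_1$ or $\rho$.

**Lemma 2.** *Let $h$ be entire, with $|h|\le1$ on $[-1,1]$ and $|h|\le K_1$ on $\{|t|\le2\}$, where $K_1\ge1$. Let $P,Q$ be polynomials of degree at most $N$, where $N\ge1$, and put $N'=N+\lceil\log_2K_1\rceil$. Suppose that $|h-P/Q|\le\rho^{N'}$ on $\{|t|\le\rho\}$ for some $\rho\in(0,1/2]$. Then $|h'(0)|\le CN$.*

*Proof.* Normalize so that $\max_{|t|\le1}|Q|=1$. Then $|Q|\le2^N$ on $\{|t|\le2\}$. Write $Qh=\sum_jc_jt^j$. Cauchy's estimate gives $|c_j|\le2^{N-j}K_1$ for all $j$. Applied to $Qh-P$ on the small disc, it gives $|c_j|\le\rho^{N'-j}$ for $j>N$.

Using the second bound for $j\le N'$ and the first for $j>N'$, we get $\sum_{j>N}|c_j|\le3$. Hence $\sum_{j\le N}c_jt^j$ is bounded by $4$ on $[-1,1]$. By the Bernstein–Walsh inequality, it is bounded by $4(1+\sqrt2)^N$ on the unit disc. Thus $|Qh|\le7\cdot3^N$ there.

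Form $\tilde Q$ from $Q$ by replacing each factor $t-\zeta$ with $|\zeta|<1$ by $1-\bar\zeta t$. Then $|\tilde Q|=|Q|$ on the unit circle, so $|\tilde Qh|\le7\cdot3^N$ on the unit disc. Every root $\zeta$ of $\tilde Q$ has $|\zeta|\ge1$, and hence $(|\zeta|-\frac12)/(|\zeta|+1)\ge\frac14$. Therefore $|\tilde Q|\ge4^{-N}$ and $|h|\le84^N$ on $\{|t|\le1/2\}$.

Apply the two-constants theorem on the upper and lower halves of this disc. The harmonic measure of the semicircle at $t$ is at most $C|t|$, and $|h|\le1$ on the diameter. So $|h(t)|\le84^{CN|t|}$. Cauchy's estimate on $|t|=1/(4N)$ proves the claim. ∎

### A.3 Proof of the theorem

Under (W) we replace $f$ by $f_e$, which satisfies (4) and gives the same $H$. We may thus assume $u^\circ=u$ in both schemes.

**Parameters.** Under (B), let $\theta=b$ and $\Omega=I$. Under (W), let $b=0$ and let $\theta$ list the upper-triangular entries of $\Omega-I$, where $\Omega=BB^\top$. In that case we identify symmetric matrices with vectors. Write
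$$\Phi(\theta)=F(b,\Omega),\qquad\mathcal H(\theta)=\nabla^2F(b,\Omega),$$
and let $\theta_0$ be the realized parameter. Then $H=B^\top\mathcal H(\theta_0)B$.

In both schemes $\|\theta_0\|_\infty\le3\tau\le r_0:=1/(12k)$, and $\theta_0$ has density at most $(C/\tau)^{k^2}$. To check the density under (W), compare the density of $B$ with that of a standard Gaussian matrix, and use that the Wishart density is at most $C^{k^2}$ on $\{\|\Omega-I\|\le1/3\}$. The matrix $\mathcal H$ has at most $4^k$ minors. Each is bounded by $C^{k^2}$ for $\|\theta\|_\infty<4r_0$.

For sufficiently large absolute constants $C_1,\dots,C_4$, define
$$N=2kD,\qquad t_*=C_1N\sqrt{k/\kappa},\qquad\Gamma_0=C_2t_*^2,$$
$$d=\big\lceil(C_3k^4\Gamma_0/(\tau\nu))^2\big\rceil,\qquad\Lambda=d^{C_4k^2},\qquad\eta=\Lambda^{-\Gamma_0}.$$
We choose $C_4$ so that $K_0\le\Lambda$ and $\rho\ge1/\Lambda$ when Lemma 1 is applied to the minors. We then choose $C_3$ so that $3\Lambda2^{-d}\le\eta^{3k^2}$. This is possible because the requirement has the form $d\ge Ck^4\Gamma_0\log d$. The constants $C_1$ and $C_2$ are fixed in Step 5. Since $\Gamma_0\le(2k/\kappa)^{C/\beta}$, we have
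$$\eta^{k+1}/2\ge(\tau\nu)^\Gamma\tag{14}$$
when the constant in $\Gamma$ is large enough.

We write $X=O_\Lambda(\epsilon)$ if $X$ is holomorphic and $\|X\|\le\Lambda^C\epsilon$ on a complex polydisc of radius $\Lambda^{-C}$ about $\theta_0$. When a variable $t$ is present, the polydisc is centered at $(\theta_0,0)$. By Cauchy's estimate, such a bound survives a bounded number of differentiations. Transposes below involve no conjugation.

**Step 1: the good event.** By Lemma 1, with probability at least $1-\nu$, every minor $\Delta$ of $\mathcal H$ satisfies
$$|\Delta(\theta)-\Delta(\theta_0)|\le\tfrac14|\Delta(\theta_0)|+\eta^{3k^2}\qquad\text{for }\|\theta-\theta_0\|_\infty\le1/\Lambda.\tag{15}$$
This event does not depend on $w$, and the rest of the proof is deterministic.

Let $w$ be a unit vector with $\|Hw\|\le\eta^{k+1}/2$. By (14), it suffices to show that $N_w(u)<\kappa$. Put $v_0=Bw$. Then $\|v_0\|\le2$ and $\|\mathcal H(\theta_0)v_0\|\le\eta^{k+1}$.

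**Step 2: an approximate kernel field.** Let $M_j$ be the largest modulus of a $j\times j$ minor of $\mathcal H(\theta_0)$, with $M_0=1$ and $M_{-1}=M_{k+1}=0$. Choose $r\in\{0,\dots,k\}$ to maximize $M_r\eta^{-r(r+1)/2}$. Then
$$M_r\ge\eta^{r(r+1)/2},\qquad M_{r+1}\le\eta^{r+1}M_r,\qquad M_{r-1}\le\eta^{-r}M_r.$$
In particular, the additive error in (15) is at most $\eta^{r+1}M_r$.

Let the rows $\mathcal R$ and columns $\mathcal C$ attain $M_r$. On the polydisc of (15), we have $|\det\mathcal H_{\mathcal{RC}}|\ge M_r/2$. Cramer's rule then gives three entrywise bounds there.

- The entries of $\mathcal H_{\mathcal{RC}}^{-1}$ involve minors of order $r-1$, and are at most $6\eta^{-r}$.
- The entries of $\mathcal H_{\mathcal{RC}}^{-1}\mathcal H_{\mathcal R\mathcal C^c}$ involve minors of order $r$, and are at most $6$.
- The entries of the Schur complement involve minors of order $r+1$, and are at most $6\eta^{r+1}$.

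Define $v(\theta)$ by $v_{\mathcal C^c}=(v_0)_{\mathcal C^c}$ and $(\mathcal Hv)_{\mathcal R}=0$. The three bounds yield
$$v=O_\Lambda(1),\qquad\mathcal Hv=O_\Lambda(\eta^{r+1}),\qquad v(\theta_0)-v_0=O_\Lambda(\eta).\tag{16}$$
For the last estimate, note that $v(\theta_0)-v_0$ is supported on $\mathcal C$, where it equals $-\mathcal H_{\mathcal{RC}}^{-1}(\mathcal Hv_0)_{\mathcal R}$ evaluated at $\theta_0$.

Every derivative of $v$ is also supported on $\mathcal C$. So, for any direction $E=O_\Lambda(1)$ in parameter space,
$$\mathcal H\,\partial_Ev=O_\Lambda(\eta^{r+1})\quad\Longrightarrow\quad\partial_Ev=O_\Lambda(\eta).\tag{17}$$

**Step 3: the field is almost straight.** Differentiate the second relation in (16). Then multiply by $v^\top$ and use the symmetry of $\mathcal H$. This gives
$$(\partial_E\mathcal H)v+\mathcal H\,\partial_Ev=O_\Lambda(\eta^{r+1}),\qquad v^\top(\partial_E\mathcal H)v=O_\Lambda(\eta^{r+1}).\tag{18}$$
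Define a vector field on parameter space by $V=v$ under (B) and $V=vv^\top$ under (W). Let $V'$ be its Jacobian. We claim that
$$\nabla_\theta^2\Phi\,V=O_\Lambda(\eta),\qquad V'V=O_\Lambda(\eta),\qquad\text{and under (W) }\ (V')^2=O_\Lambda(\eta).\tag{19}$$

Under (B), we have $\nabla_\theta^2\Phi\,V=\mathcal Hv$. Since $\partial_E\mathcal H=\nabla^3F[E,\cdot,\cdot]$, the second part of (18) says that $\nabla^3F[v,v,\cdot]=O_\Lambda(\eta^{r+1})$. This vector equals $(\partial_v\mathcal H)v$. The first part of (18) and (17) now give $\partial_vv=O_\Lambda(\eta)$, as claimed.

Under (W), (13) gives $\partial_E\mathcal H=\frac12\nabla^4F[E,\cdot,\cdot]$, where the matrix $E$ fills two slots. The second part of (18) therefore says that
$$\nabla^4F[v,v,\cdot,\cdot]=O_\Lambda(\eta^{r+1}).$$
This proves the first relation in (19), because $\nabla_\theta^2\Phi[E,V]=\frac14\nabla^4F[E,v,v]$.

Still under (W), let $E=\xi v^\top+v\xi^\top$ with $\xi=O_\Lambda(1)$. Then $(\partial_E\mathcal H)v=\nabla^4F[\xi,v,v,\cdot]=O_\Lambda(\eta^{r+1})$. By (18) and (17), $\partial_Ev=O_\Lambda(\eta)$, and so $V'E=O_\Lambda(\eta)$. The matrix $V$ has this special form, with $\xi=v/2$. So does every image $V'E_0$, with $\xi=\partial_{E_0}v$. The other two relations follow.

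Now add the constant $v_0-v(\theta_0)$ to $v$. This changes $V$ by $O_\Lambda(\eta)$, so (19) still holds. From here on $v(\theta_0)=v_0$.

**Step 4: derivatives are almost rational along a line.** Let $\Psi_t(\theta)=\theta+tV(\theta)$ and $\delta_t=V\circ\Psi_t-V$. Then $\delta_0=0$ and
$$\partial_t\delta_t=(V'V)\circ\Psi_t-(V'\circ\Psi_t)\,\delta_t.$$
Gronwall's inequality along rays in $t$ gives $\delta_t=O_\Lambda(\eta)$. Consequently
$$\partial_t(\nabla_\theta\Phi\circ\Psi_t)=(\nabla_\theta^2\Phi\circ\Psi_t)(V\circ\Psi_t-\delta_t)=O_\Lambda(\eta),$$
and integration yields
$$\nabla_\theta\Phi\circ\Psi_t=\nabla_\theta\Phi+O_\Lambda(\eta).\tag{20}$$
For any holomorphic $\phi$, the chain rule gives
$$(\nabla_\theta\phi)\circ\Psi_t=(I+tV')^{-\top}\,\nabla_\theta(\phi\circ\Psi_t).\tag{21}$$
The inverse has norm at most $2$ for $|t|\le\Lambda^{-C}$. We apply (21) repeatedly, starting from (20), and halve the radius in $\theta$ each time. At derivative order $\ell$, Cauchy's estimate bounds the accumulated error by $\Lambda^{C\ell^2}\eta$.

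*Under (B)*, put $Q=\det(I+tV')$, a polynomial of degree at most $k$ in $t$. By induction, for $|\gamma|=\ell\ge1$,
$$\big|(\partial_\theta^\gamma\Phi)\circ\Psi_t-P_\gamma/Q^{2\ell-2}\big|\le\Lambda^{C\ell^2}\eta.$$
Here $P_\gamma$ is a polynomial in $t$ of degree at most $2k(\ell-1)$, with coefficients holomorphic in $\theta$. Indeed, the differentiation and the inverse matrix in (21) each add one power of $Q$ to the denominator and at most $k$ to the degree of the numerator. Now set $\theta=\theta_0$ and use the common denominator $Q^{2D}$.

*Under (W)*, (19) gives $(I+tV')^{-1}=I-tV'+O_\Lambda(\eta)$. In (21) this extra error multiplies a derivative of size at most $\Lambda^{C\ell^2}$. The same induction therefore approximates $(\partial_\theta^\gamma\Phi)\circ\Psi_t$ by a polynomial in $t$ of degree less than $\ell$.

By (13), a $b$-derivative $\partial^\gamma F(0,\Omega)$ of even order $2\ell$ is an $\ell$-th derivative of $\Phi$, times a factor of at most $2^\ell$. So for $1\le\ell\le D$, at the realized $\Omega$, the function
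$$\partial^\gamma F(0,\Omega+tv_0v_0^\top)=\sum_jc_jt^j,\qquad c_j=\frac{\partial_{v_0}^{2j}\partial^\gamma F(0,\Omega)}{2^jj!},$$
is within $\epsilon=\Lambda^{CD^2}\eta$ of a polynomial of degree less than $D$, on a disc of radius $\rho_1=\Lambda^{-C}$. Hence $|c_j|\le\epsilon\rho_1^{-j}$ for $j\ge D$. Since $f$ is even,
$$\partial^\gamma F(tv_0,\Omega)=\sum_j\frac{2^jj!}{(2j)!}\,c_jt^{2j}.$$
This is within $2\epsilon$ of a polynomial of degree at most $2D-2$ for $|t|\le\rho_1/2$. For odd $|\gamma|\le D$, apply this to $\partial_{v_0}\partial^\gamma F$ and integrate in $t$.

Finally, recall that $U(z)=F(b+Bz,\Omega)$ and $v_0=Bw$. Each derivative of $U$ is a combination of derivatives of $F$ of the same order $\ell$, with coefficients of total size at most $2^\ell$. In both schemes we thus obtain polynomials $Q_*$ and $R_\gamma$, of degree at most $N$, such that
$$|\partial^\gamma U(tw)-R_\gamma(t)/Q_*(t)|\le\Lambda^{CD^2}\eta\qquad\text{for }1\le|\gamma|\le D,\ |t|\le\Lambda^{-C}.\tag{22}$$

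**Step 5: conclusion.** Take real numbers $c_\gamma$ with $\sum c_\gamma^2=1$, and put
$$h(t)=\frac1{\sqrt{2k}}\sum_{1\le|\gamma|\le D}c_\gamma\,\frac{\partial^\gamma U(t_*t\,w)}{\sqrt{\gamma!}}.$$
By (10), $|h|\le1$ on the real axis. This is where the global Hölder condition is essential. By (9) and Cauchy's estimate, $|h|\le(2kD)^{CD}e^{Ct_*^2}$ on $\{|t|\le2\}$. Since $t_*\ge N\ge D$, we have $N'\le Ct_*^2$ in Lemma 2.

By (22) and $t_*\le\Lambda$, the function $h$ is within $\Lambda^{CD^2-\Gamma_0}$ of a rational function of degree at most $N$, on a disc of radius $\Lambda^{-C}$. For large $C_2$, this error is at most $\Lambda^{-CN'}$. Lemma 2 then gives $|h'(0)|\le CN$. Maximizing over $(c_\gamma)$ and taking $C_1$ large, we get
$$\sum_{1\le|\gamma|\le D}\frac{(\partial^\gamma\partial_wU(0))^2}{\gamma!}\le\frac{CkN^2}{t_*^2}\le\frac\kappa2.$$
By (12), $N_w(u)<\kappa$. ∎

## B Proof of Corollary 1 and Theorem 1

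*Proof of Corollary 1.* In Theorem 2, let $\nu\to0$ for fixed $\kappa$, and then let $\kappa\to0$ along a sequence. Together with (7), this shows that almost surely, for all unit $w$,
$$Hw=0\iff N_w(u^\circ)=0.$$
The right side says that $\partial_wu^\circ$ is constant. When $u^\circ$ is even, that constant must be zero. Since $H=B^\top\mathbb E[\nabla^2f(BZ+b)]B$, both claims hold almost everywhere near $B=I$ and $b=0$, respectively.

Apply this to rescaled versions of $f(B_0\,\cdot)$ and $f(b_0+\cdot)$. Countably many of the resulting neighborhoods cover the invertible matrices and $\mathbb R^k$. ∎

**Lemma 3.** *Let $f$ be as in (8). Under Assumption 1, $\mathrm{Inv}(f_e)=\mathrm{Inv}(f)$. Moreover, $f_o\not\equiv0$ unless $f\equiv0$.*

*Proof.* For $J\subseteq\{1,\dots,k\}$, let $O_J$ be the open orthant whose positive coordinates are those in $J$. On $O_J$, the value $f(z)$ depends only on $z_J$, and $f(-z)$ depends only on $z_{J^c}$. If $f$ is even, it is therefore constant on each orthant, and so $f\equiv0$ by continuity. This proves the second claim.

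Clearly $\mathrm{Inv}(f)\subseteq\mathrm{Inv}(f_e)$. Conversely, let $v\in\mathrm{Inv}(f_e)$. Then $(\partial_vf)(z)=(\partial_vf)(-z)$ almost everywhere. By the same separation of variables, $\partial_vf$ equals a constant $c_J$ almost everywhere on $O_J$. These constants satisfy $c_J=c_{J^c}$ and $c_\emptyset=0$.

Take a finite arrangement of hyperplanes through the origin, including the coordinate hyperplanes, such that the set of active neurons is fixed on each open cell. On a cell, $\partial_if$ is the sum of the path products of neuron $i$ over the paths whose neurons are all active.

Let $i\notin J$ and $J'=J\cup\{i\}$. Choose $z$ in the common facet of $O_J$ and $O_{J'}$, lying on no other hyperplane of the arrangement. Let $\pi_+$ and $\pi_-$ be the values of $\partial_if$ next to $z$ and $-z$, on the side where the $i$-th coordinate is positive. On the other side, $\partial_if=0$. By continuity of $f$, no other partial derivative jumps across these facets. Hence
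$$c_{J'}-c_J=v_i\pi_+,\qquad c_{J^c}-c_{(J')^c}=v_i\pi_-.$$
The left sides are opposite, so $v_i(\pi_++\pi_-)=0$.

The sum $\pi_++\pi_-$ is a combination of path products with coefficients in $\{0,1,2\}$. If it vanishes, Assumption 1 says that it contains no nonzero product, and then $\pi_+=0$. In every case $v_i\pi_+=0$, so $c_{J'}=c_J$. Thus all $c_J$ vanish and $v\in\mathrm{Inv}(f)$. ∎

*Proof of Theorem 1.* Let $\mathcal B$ be the set of first layers supported on $\mathcal S_0$ for which the claim fails. Fix such a matrix $W'$ of rank $k$, not necessarily in $\mathcal B$. Then $BW'x$ has the law of $B(W'\Sigma W'^\top)^{1/2}Z$. By Corollary 1 and Lemma 3, $BW'\notin\mathcal B$ for almost every $B$.

Almost every $W'$ has rank $k$, because $k\le s$. By Fubini's theorem, $B^{-1}\mathcal B$ is null for some invertible $B$. Hence $\mathcal B$ is null.

Finally, $f(z)=z_if(e_i)$ on $O_{\{i\}}$. So $v\in\mathrm{Inv}(f)$ implies $v_if(e_i)=0$ for all $i$, which gives the sufficient condition. ∎

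## C Proof of the results in Section 4

The quantities in Assumption 3 are squared norms of orthogonal projections of $f$ in Gaussian $L^2$. Also $\|u-f\|_{L^2}\le(k\tau)^\beta\le\sqrt\kappa$. So $u$ always satisfies Assumption 3 with $\kappa$ in place of $4\kappa$.

**Lemma 4.** *Under the conditions of Theorem 3, each fixed unit vector $w$ satisfies $\mathbb P\big(|w^\top m|<(\tau\nu)^\Gamma\big)\le\nu$.*

*Proof.* We use the notation and parameters of Section A. Apply Lemma 1 to the single function
$$\Delta=w^\top m=w^\top B^\top\nabla F(b,BB^\top),$$
with $r_0=1/(40k)$. The variable is $b$ under (B) and $\Xi$ under (W). On an event of probability at least $1-\nu$, the bound $|w^\top m|\le\eta$ implies $\Delta=O_\Lambda(\eta)$. We show that this is impossible, and the lemma then follows from (14).

Under (B), Cauchy's estimate gives $|\partial^\gamma\partial_wU(0)|\le\Lambda^{CD^2}\eta$ for all $|\gamma|\le D$. With (11) and the Hermite formula for $N_w$, this yields $N_w(u)+(w^\top m)^2<\kappa$, a contradiction.

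Under (W), we have $\Delta(BO)=(Ow)^\top m(B)$ for every orthogonal matrix $O$. Differentiating at $O=I$ controls the components of $m$ orthogonal to $w$. Hence $m=O_\Lambda(\eta)$.

Evaluate this bound at $B(I+E)^{1/2}$, where $E$ is complex symmetric with $\|E\|\le\Lambda^{-C}$. It gives $\|\nabla F(0,B(I+E)B^\top)\|\le\Lambda^C\eta$. By (13) and Cauchy's estimate, every derivative of $U$ at $0$ of odd order at most $D$ is bounded by $\Lambda^{CD^2}\eta$. With (11), this yields $\mathbb Eu_o(Z)^2<\kappa$, again a contradiction. ∎

### C.1 Proof of Theorem 3

**The perturbation.** For each unit $w$, either $(w^\top m)^2\ge\kappa/2$ or $N_w(u^\circ)\ge\kappa/2$. Apply Theorem 2 with $\kappa/2$ and $\nu/3$. Apply Lemma 4 to each direction $W_{\cdot j}/\|W_{\cdot j}\|$, $j\in\mathcal S_0$, with failure probability $\nu/(6kK^2)$. Let $\lambda$ be the smallest of the two resulting bounds and $\sqrt{\kappa/2}$. Then
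$$1/\lambda\le(K/(\tau\nu))^{(2k/\kappa)^{C/\beta}}.$$

Let $\mathcal G=\{j\in\mathcal S_0:|a_j|\ge\lambda\|W_{\cdot j}\|\}$. Since $K^{-1}I\preceq WW^\top\preceq KI$, we have $\sum_j\|W_{\cdot j}\|^2\le kK$. By Markov's inequality, $\sum_{j\notin\mathcal G}\|W_{\cdot j}\|^2\le1/(2K)$ with probability at least $1-\nu/3$. Hence, with probability at least $1-2\nu/3$,
$$\sigma_k([m,H])\ge\lambda,\qquad W_{\mathcal I}W_{\mathcal I}^\top\succeq\frac1{2K}I_k\quad\text{for every }\mathcal I\supseteq\mathcal G.\tag{23}$$
Here $W_{\mathcal I}$ consists of the columns in $\mathcal I$. We condition on such a perturbation, and allow each step of the algorithm failure probability $\nu/9$.

**Moments.** We have $\|y\|_{L^4}\le C(K+\sqrt k)$. For unit vectors $c,c'$, the variables $c^\top S(x)$ and $c^\top T(x)c'$ have sub-exponential norm at most $CK$. So every variable averaged in Steps 1 and 3 has standard deviation at most $\varsigma=CK(K+\sqrt k)$.

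Use $\lceil C\log(pk/\nu)\rceil$ blocks for the median of means. By Chebyshev's and Hoeffding's inequalities, all estimates in either step then have error at most
$$C\varsigma\sqrt{\log(pk/\nu)/n}.\tag{24}$$

**Step 1.** Take $t_1=\lambda/(2\sqrt{Ks})$. By (6), $a_j=0$ outside $\mathcal S_0$, while $|a_j|\ge2t_1$ on $\mathcal G$. If (24) is less than $t_1$, then $\mathcal G\subseteq\mathcal I\subseteq\mathcal S_0$.

**Step 2.** The target matrix is
$$M=[a_{\mathcal I},A_{\mathcal I\mathcal I}]=W_{\mathcal I}^\top\,[m,H]\,\mathrm{diag}(1,W_{\mathcal I}).$$
By (23), $\sigma_k(M)\ge\lambda/(2K)$.

Let $\hat M$ be the average computed by the algorithm. Clipping creates a bias of spectral norm at most $CK\|y\|_{L^4}^2/y_*$. Since $|\mathcal I|\le s$, Bernstein's inequality over $1/4$-nets bounds the fluctuation by $CKy_*\sqrt{(s+\log(1/\nu))/n}$.

Choose $y_*=CK^2(K+\sqrt k)^2/\lambda$, and take $n$ large enough that $\|\hat M-M\|\le\lambda/(8K)$. For every unit $c\in\mathbb R^k$,
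$$\|M^\top\hat U_{\mathcal I}c\|\ge\sigma_k(M)-2\|\hat M-M\|\ge\frac\lambda{4K},$$
where $\hat U_{\mathcal I}$ consists of the rows in $\mathcal I$. By (10), $\|[m,H]\|\le2\sqrt k$. The left side is therefore at most $2\sqrt{kK}\,\|W\hat Uc\|$, and so
$$\sigma_k(W\hat U)\ge\lambda_1:=\frac\lambda{8K^{3/2}k^{1/2}}.$$

**Step 3.** The $j$-th row of $[a,A\hat U]$ is
$$W_{\cdot j}^\top\,[m,H]\,\mathrm{diag}(1,W\hat U).$$
It vanishes for $j\notin\mathcal S_0$. For every $j\in\mathcal S_0$, its norm is at least $\lambda\lambda_1/\sqrt{Ks}$. Let $t_2$ be half of this value. If (24) is less than $t_2/\sqrt{k+1}$, then $\hat{\mathcal S}_0=\mathcal S_0$.

All requirements on the sample size hold when $n\ge(2kK/\lambda)^C\,s\log(p/\nu)$. Enlarging the constant in $\Gamma$ gives the stated bound. ∎

### C.2 Proof of Corollary 2

The normalized link $\tilde f$ is a positive multiple of $f(\Omega^{1/2}\,\cdot)$, and satisfies (4) with $\beta=1$. By Lemma 3, $\mathrm{Inv}(\tilde f_e)=\{0\}$ and $\tilde f_o\not\equiv0$. The function $w\mapsto N_w(\tilde f_e)$ is then positive on the unit sphere. It is continuous, because rotations act continuously on Gaussian $L^2$. Its minimum is therefore positive, and Assumption 3 holds. ∎

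### C.3 Proof of Proposition 1

Since $WW^\top=I_k$, some nonzero column has squared norm at most $k/s$. Keep this column in place or move it to any position outside $\mathcal S_0$. This gives $p-s+1$ models with distinct supports.

Any two of their regression functions differ by at most $4k/s$ in squared $L^2$ norm. The Kullback–Leibler divergence between the corresponding samples is thus at most $2nk/s$. Fano's inequality gives
$$\tfrac12\log(p-s+1)\le\frac{2nk}s+\log2,$$
which rearranges to the claim. ∎
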